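# On the Gap between Information and Computation in Hierarchical Generalized Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $L$ nested generalized variational inequalities whose mappings are known only up to an error $\varepsilon$. The mappings are maximal monotone and bounded on a compact convex set, and the first $L-2$ levels satisfy Hölderian error bounds. We determine, up to dimension-free constants, how small $\varepsilon$ must be for a point with all Minty gaps below $\delta$ to be identifiable, and how small it must be for such a point to be efficiently computable. The two thresholds differ for every fixed $L\ge2$. Between them, the worst-case number of evaluations is exponential in the dimension, and no polynomial-time method exists unless $\mathrm{NP}=\mathrm{RP}$. Under linear Minty error bounds, the thresholds are $\varepsilon\asymp\delta$ and $\varepsilon\asymp\delta^{2^{L-1}}$. If the error comes from estimating a mean, trilevel problems with a Minty error bound of order $\mathcal M$ require about $\delta^{-2/\mathcal M}$ observations, while the optimal exponent for polynomial-time methods is $4(1+\mathcal M)/\mathcal M$ unless $\mathrm{NP}=\mathrm{RP}$. Finally, we let the depth be part of the input, with polynomial-time computable mappings and linear error bounds at all levels. The problem is then solvable in polynomial time under the error bound of Lampariello, Sagratella and Sasso, NP-hard via randomized reductions under the Minty error bound, and EXP-hard under the Stampacchia error bound.

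**Keywords:** Hierarchical variational inequality; maximal monotone mapping; error bound; inexact oracle; statistical–computational gap.

## 1 Introduction

In a hierarchy of Generalized Variational Inequalities (GVIs), each problem is posed on the solution set of the previous one. When the mappings are maximal monotone, all these sets are convex, and Tikhonov regularization reduces the hierarchy to a single monotone problem. The accuracy demanded of that problem, however, grows quickly with the number of levels. This paper asks why.

A subgradient method solves one level to tolerance $\delta$ in $\mathcal O(\delta^{-2})$ iterations, and two levels in $\mathcal O(\delta^{-4})$ [14]. For two levels with Lipschitz mappings, $\mathcal O(\delta^{-2})$ iterations suffice [19]; see [5, 11] for composite problems in Hilbert spaces and [12] for stochastic ones. Deeper hierarchies of minimization problems appear in [8, 20]. Lampariello, Sagratella and Sasso [15] treat three levels of GVIs. They introduce an error bound of order $\mathcal M\in(0,1]$ for the bottom level, compare it with the classical Minty and Stampacchia error bounds, and obtain complexity $\mathcal O(\delta^{-4(1+\mathcal M)/\mathcal M})$, which is $\mathcal O(\delta^{-8})$ at best. These upper bounds leave two natural explanations for the exponents $2,4,8$: each level may make the problem more sensitive to errors, or regularization may be wasteful.

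We show that under Minty error bounds the cause is a third one, namely computational hardness. Suppose the mappings are known up to an error $\varepsilon$, and level $i\le L-2$ has an error bound of order $\mathcal M_i=1/q_i$. For fixed $L$, in the worst case and up to constants, a $\delta$-solution is identifiable exactly when $\varepsilon\lesssim\delta^{a}$. It is efficiently computable exactly when $\varepsilon\lesssim\delta^{b}$ (Theorem 11). The exponents are as follows, with products over $i\le L-2$.

| Error bound | $a$ | $b$ |
|---|---|---|
| condition (1) of [15] | $\prod q_i$ | $2\prod q_i$ |
| Minty | $\prod q_i$ | $2\prod (q_i+1)$ |
| Stampacchia | $\prod (q_i+1)$ | $2\prod (q_i+1)$ |

The obstruction to efficiency is unconditional for black-box methods. If $\mathrm{NP}\neq\mathrm{RP}$, it also applies to algorithms that are given circuits for the mappings. With linear Minty error bounds, $a=1$ at every depth, so the problem is well conditioned, and yet $b=2^{L-1}$. When the error is statistical, $\delta^{-2}$ observations then suffice, while the optimal exponent for polynomial-time methods is $2^L$ (Corollary 12). A quadratic gap remains under the exact assumptions of [15]. When the depth is unbounded, the three error bounds lead to very different complexities even with exact data (Theorem 13).

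Gaps between sample size and running time are known in learning and sparse estimation [3, 10], and exponential lower bounds are known for convex minimization with erroneous function values [21]. We are not aware of such a gap for monotone hierarchies. Our main tool is a new monotone mapping that satisfies a Minty error bound although the test points certifying that bound are hard to find. It builds on the classical idea of hiding information in a small spherical cap [18]. Our hard instances are set-valued and high-dimensional, and we claim no lower bound for Lipschitz mappings.

Section 2 defines the problem and the data model. Section 3 proves the upper bounds. Section 4 constructs the hard instances, and Section 5 derives the thresholds. Section 6 treats unbounded depth. Auxiliary and quoted results are in Appendix A.

## 2 Problem Definition

Let $L\ge2$, $Y\subseteq\mathbb R^n$ and $F_1,\dots,F_L:\mathbb R^n\rightrightarrows\mathbb R^n$. Set $S_0\triangleq Y$ and
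$$S_i\triangleq\{y\in S_{i-1}:\ \exists f\in F_i(y):\ f^\top(w-y)\ge0\ \ \forall w\in S_{i-1}\}.$$
The Minty gap, the Stampacchia gap and the quantity used in [15] are, respectively,
$$\Gamma_i(y)\triangleq\max_{w\in S_{i-1},\,f\in F_i(w)}f^\top(y-w),\qquad \Theta_i(y)\triangleq\min_{f\in F_i(y)}\ \max_{w\in S_{i-1}}f^\top(y-w),$$
$$\Delta_i(y)\triangleq\min_{w\in S_i,\,f\in F_i(y)}f^\top(y-w).$$
Fix constants $B,D,\beta\ge1$, rational numbers $q_1,\dots,q_{L-2}\ge1$, and a type $E\in\{\Delta,\Gamma,\Theta\}$.

**Assumption 1.**

- *$Y$ is a nonempty compact convex set of diameter at most $D$.*
- *Each $F_i$ is maximal monotone. For $y\in Y$, the set $F_i(y)$ is nonempty and its elements have norm at most $B$.*
- *For $i\le L-2$,*
$$\big(\operatorname{dist}(y,S_i)/\beta\big)^{q_i}\le E_i(y)\qquad\forall y\in S_{i-1}.\tag{1}$$

The setting of [15] is $L=3$, $E=\Delta$, $q_1=1/\mathcal M$. For $E=\Gamma$, see [16]. We use the following facts from [15, Section 5 and Appendix A]. Each $S_i$ is nonempty, compact and convex. Each $\Gamma_i$ is convex and $B$-Lipschitz. On $S_{i-1}$ we have $0\le\Gamma_i\le\Theta_i$, and $\Gamma_i$ vanishes there exactly on $S_i$. As in [15], a **$\delta$-solution** is a point satisfying
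$$z\in Y,\qquad \Gamma_i(z)\le\delta\quad(i=1,\dots,L).\tag{2}$$

**Definition 2.** *Maps $\tilde F_1,\dots,\tilde F_L:Y\to\mathbb R^n$, bounded in norm by $B$, are **$\varepsilon$-accurate data** if*
$$(\tilde F_i(y)-f)^\top(y-w)\ge-\varepsilon\qquad\forall y,w\in Y,\ f\in F_i(w).\tag{3}$$
*The data are **explicit** if $Y$ is a product of Euclidean unit balls and intervals $[0,2]$, and $\tilde F_i(y)$ is computed by a given Boolean circuit from the coordinates of $y$, truncated toward zero to finitely many bits.*

Condition (3) describes the $\varepsilon$-enlargement of [6], restricted to $Y$. It covers $\varepsilon$-subgradients as well as errors in the values or the arguments of $F_i$ (Lemma 14). Algorithms know $Y$ and all the constants. Assumption 1 and (3) are promised and need not be verified. A randomized algorithm must succeed with probability at least $2/3$.

For $i\le L-2$, define
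$$(a_i,b_i)\triangleq\begin{cases}(q_i,\ q_i)&E=\Delta,\\ (q_i,\ q_i+1)&E=\Gamma,\\ (q_i+1,\ q_i+1)&E=\Theta,\end{cases}\qquad a\triangleq\prod_{i=1}^{L-2}a_i,\qquad b\triangleq2\prod_{i=1}^{L-2}b_i.$$
Until Section 6, the constants in $\mathcal O$, $\Omega$ and $\asymp$ depend only on $L,B,D,\beta$ and the $q_i$.

For the efficient upper bound we use the scheme of [15] with constant parameters. Given weights $\eta_i\in(0,1/2]$, put $H_L\triangleq F_L$ and $H_i\triangleq F_i+\eta_iH_{i+1}$. Define $\tilde H_i$ from the data in the same way. All these mappings are bounded by $2B$ on $Y$.

> **Algorithm 1: Averaged subgradient method with inexact data**
>
> **Data:** weights $\eta_1,\dots,\eta_{L-1}$, a horizon $K$, $y_1\in Y$, $\gamma=D/(2B\sqrt K)$
>
> **for** $j=1,\dots,K$ **do** $y_{j+1}\leftarrow P_Y\big(y_j-\gamma\tilde H_1(y_j)\big)$
>
> **return** $z=\frac1K\sum_{j=1}^Ky_j$

## 3 Approximation Bounds for Optimality

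For $L\ge3$, let $\omega\triangleq\min_i(2\beta)^{-q_i}/(4D)$. The first lemma turns a perturbed Minty inequality into a distance estimate. Its proximal step is the usual Brøndsted–Rockafellar argument for enlargements [7].

**Lemma 3.** *Let Assumption 1 hold, $i\le L-2$, $y\in S_{i-1}$ and $\rho>0$. If*
$$f^\top(y-w)\le\omega\rho^{b_i}+\omega\rho^{b_i-1}\|y-w\|\qquad\forall w\in S_{i-1},\ f\in F_i(w),\tag{4}$$
*then $\operatorname{dist}(y,S_i)\le\rho$. Moreover,*
$$\omega\operatorname{dist}(y,S_i)^{a_i}\le\Gamma_i(y)\qquad\forall y\in S_{i-1}.\tag{5}$$

*Proof.* Write $q=q_i$ and $d=\operatorname{dist}(y,S_i)$.

Suppose $E=\Delta$. Let $y^*=P_{S_i}(y)$ and $w=(y+y^*)/2$, so that $\operatorname{dist}(w,S_i)=d/2$. For $f\in F_i(w)$,
$$(d/2\beta)^q\le f^\top(w-y^*)=f^\top(y-w)\le\omega\rho^q+\omega\rho^{q-1}d/2.$$
If $d>\rho$, the right side is at most $\frac32\omega d^q<(d/2\beta)^q$, a contradiction.

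Suppose $E\in\{\Gamma,\Theta\}$. Since $\Gamma_i\le\Theta_i$, the bound (1) holds with $\Theta_i$. Put $\alpha=8\omega\rho^{q-1}$, and let $w$ solve the GVI with mapping $F_i+\alpha(\cdot-y)$ on $S_{i-1}$. For some $f\in F_i(w)$,
$$f^\top(w-x)\le\alpha(y-w)^\top(w-x)\qquad\forall x\in S_{i-1}.$$
Taking $x=y$ and using (4), the ratio $t=\|y-w\|/\rho$ satisfies $8t^2\le1+t$, so $t\le1/2$. The last display then gives $\Theta_i(w)\le\alpha D\rho/2\le(\rho/2\beta)^q$. Hence $\operatorname{dist}(w,S_i)\le\rho/2$, and $d\le\rho$.

For $E=\Gamma$, inequality (5) follows from (1). Otherwise $a_i=b_i$, and (4) holds for every $\rho>0$ with $\omega\rho^{b_i}\ge\Gamma_i(y)$, which gives (5). □

Given $\delta\in(0,1]$, set $\eta_{L-1}\triangleq\delta/(4BD)$ and $\tau_{L-1}\triangleq\eta_{L-1}\delta$. For $i=L-2,\dots,1$, set
$$\rho_i\triangleq\frac{\tau_{i+1}}{4B},\qquad\eta_i\triangleq\frac{\omega\rho_i^{b_i-1}}{2B},\qquad\tau_i\triangleq\omega\rho_i^{b_i}=\frac{\eta_i\tau_{i+1}}2.\tag{6}$$
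Then $\eta_i\le1/2$ and $\tau_1\asymp\delta^b$.

**Theorem 4.** *Let Assumption 1 hold, use the weights above, and let the data be $\varepsilon$-accurate with $\varepsilon\le\tau_1/4$. If points $y_j\in Y$ and convex weights $\alpha_j$ satisfy*
$$\sum_j\alpha_j\tilde H_1(y_j)^\top(y_j-w)\le\tau_1/2\qquad\forall w\in Y,\tag{7}$$
*then $z=\sum_j\alpha_jy_j$ is a $\delta$-solution. In particular, Algorithm 1 returns a $\delta$-solution when $K\ge(4BD/\tau_1)^2$.*

*Proof.* Put
$$d_i=\operatorname{dist}(z,S_i),\qquad G_i=\max_{w\in S_{i-1},\,h\in H_i(w)}h^\top(z-w),\qquad T_i=G_i+2Bd_{i-1}.$$
By (3) and (7), $T_1=G_1\le\tau_1/2+2\varepsilon\le\tau_1$. Each $w\in S_i$ has some $f\in F_i(w)$ with $f^\top(\cdot-w)\ge0$ on $S_{i-1}$, and so $f^\top(z-w)\ge-Bd_{i-1}$. Therefore
$$\eta_iG_{i+1}\le G_i+Bd_{i-1}=T_i-Bd_{i-1}.\tag{8}$$

Assume $T_i\le\tau_i$ for some $i\le L-2$, and let $y=P_{S_{i-1}}(z)$. For $w\in S_{i-1}$ and $f\in F_i(w)$, we have $f^\top(y-w)\le T_i+2B\eta_i\|y-w\|$. By (6), this implies (4) with $\rho=\rho_i$. Thus $d_i\le d_{i-1}+\rho_i$. Using (8) and $\eta_i\le1/2$,
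$$T_{i+1}\le\tau_i/\eta_i-2Bd_{i-1}+2B(d_{i-1}+\rho_i)=\tau_{i+1}.$$
By induction, $T_{L-1}\le\tau_{L-1}$.

For $i\le L-2$ we obtain $\Gamma_i(z)\le Bd_i\le B\sum_j\rho_j\le\delta$, because $\tau_j\le\tau_{j+1}/4$. Next, $\Gamma_{L-1}(z)\le G_{L-1}+BD\eta_{L-1}\le\delta$. Finally, (8) gives $\Gamma_L(z)=G_L\le\tau_{L-1}/\eta_{L-1}=\delta$.

The iterates of Algorithm 1 satisfy
$$2\gamma\tilde H_1(y_j)^\top(y_j-w)\le\|y_j-w\|^2-\|y_{j+1}-w\|^2+4\gamma^2B^2.$$
Summing, the left side of (7) with $\alpha_j=1/K$ is at most $2BD/\sqrt K$. □

Much coarser data suffice if running time is ignored. We apply a relaxed Minty inequality, as in the bilevel approach of [4], level by level on a net.

**Theorem 5.** *Under Assumption 1, finitely many evaluations of $\varepsilon$-accurate data, with $0<\varepsilon\le1$, suffice to compute an $\mathcal O(\varepsilon^{1/a})$-solution.*

*Proof.* Let $Z_0\subseteq Y$ be a finite $\varepsilon$-net of $Y$, and let $R_0=0$. For $i\le L-1$, define
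$$t_i=B(R_{i-1}+2\varepsilon),\qquad Z_i=\{z\in Z_{i-1}:\ \tilde F_i(x)^\top(z-x)\le t_i\ \ \forall x\in Z_{i-1}\}.$$
For $i\le L-2$, let $R_i=R_{i-1}+(6t_i/\omega)^{1/a_i}$. We prove by induction that:

1. $Z_i$ contains every point of $Z_0$ within distance $\varepsilon$ of $S_i$;
2. $\Gamma_i\le7t_i$ on $Z_i$, for $i\ge1$;
3. $\operatorname{dist}(\cdot,S_i)\le R_i$ on $Z_i$, for $i\le L-2$.

The case $i=0$ is trivial. Let $z\in Z_0$ be within $\varepsilon$ of $w\in S_i$. Then $z\in Z_{i-1}$. Let $f\in F_i(w)$ certify that $w\in S_i$. For $x\in Z_{i-1}$,
$$\tilde F_i(x)^\top(z-x)\le f^\top(w-x)+\varepsilon+B\varepsilon\le BR_{i-1}+2B\varepsilon.$$
This proves the first claim.

Now let $z\in Z_i$, $y=P_{S_{i-1}}(z)$, $w\in S_{i-1}$ and $f\in F_i(w)$. The midpoint $\bar w=(y+w)/2$ lies in $S_{i-1}$, so some $x\in Z_{i-1}$ is within $\varepsilon$ of it. Since $x-w=(z-x)+(y-z)+2(x-\bar w)$,
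$$\tfrac12f^\top(y-w)=f^\top(\bar w-w)\le\tilde F_i(x)^\top(x-w)+2B\varepsilon\le t_i+BR_{i-1}+4B\varepsilon\le3t_i.$$
Hence $\Gamma_i(y)\le6t_i$. The second claim follows by Lipschitz continuity, and the third follows from (5).

By convexity, $\Gamma_i\le7t_i=\mathcal O(\varepsilon^{1/a})$ on $Q=\operatorname{conv}Z_{L-1}$ for every $i\le L-1$. Run the averaged subgradient method on $Q$ with the map $\tilde F_L$, for a horizon long enough that the mean of $\tilde F_L(y_j)^\top(y_j-x)$ is at most $\varepsilon$ for all $x\in Q$. Every point of $S_{L-1}$ is within $\varepsilon$ of $Q$. By (3), the average $z\in Q$ therefore satisfies $\Gamma_L(z)\le3B\varepsilon$. □

## 4 Hard Instances

Let $\sigma\le1/4$ be the absolute constant of Lemma 15(b). That lemma encodes each string $s\in\{0,1\}^m$ as a unit vector $v\in\{\pm k^{-1/2}\}^k$, with $k=\mathcal O(m)$. The string can be recovered in polynomial time from any point of
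$$C(v)\triangleq\big\{x\ne0:\ \big\|x/\|x\|-v\big\|\le4\sigma\big\}.$$
A *verifier* is a test that accepts $s$ and rejects every other string.

The variables are divided into blocks. Each level reads a small multiple of $v$ from an earlier block $x$ and produces a multiple $rv$ in a new block $p$, which ranges over the unit ball of $\mathbb R^k$. Blocks belonging to later levels stay free and are omitted from the notation. We use two kinds of levels.

### 4.1 Plain levels

A *plain level* with parameters $(r,\kappa)$ has the mapping $F_i=\partial\psi$, where
$$\psi(x,p)\triangleq\|x-\kappa p\|+(\|p\|-r)_+.$$
Here $v$ may be any unit vector, and $k=1$ is allowed.

**Lemma 6.** *Let $q\ge1$, $0<r\le1/2$ and $r^{q-1}\le\kappa\le1$. Suppose that on $S_{i-1}$ the earlier blocks are fixed, $x=\kappa rv$, and $p$ is free. Then $S_i=\{y\in S_{i-1}:p=rv\}$. With $\Lambda=\|p-rv\|$, we have on $S_{i-1}$*
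$$\Delta_i\ge(\Lambda/4)^q,\qquad\Gamma_i\ge\max\{(\Lambda/8)^q,\ \Lambda/2-2r\},$$
*and, if $q\ge2$, also $\Theta_i\ge(\Lambda/32)^{q-1}$.*

*Proof.* On $S_{i-1}$, the function $\psi$ vanishes at $p=rv$ and satisfies
$$\psi\ge\max\{\kappa\Lambda,\Lambda-2r\}\ge(\Lambda/4)^q.$$
For the last inequality, use the first term if $\Lambda\le4r$, and the second term together with $\Lambda\le2$ otherwise. This identifies $S_i$. The subgradient inequality gives $\Delta_i\ge\psi$.

If $w$ is the midpoint of $y$ and $y^*=P_{S_i}(y)$, and $f\in\partial\psi(w)$, then $\Gamma_i(y)\ge f^\top(w-y^*)\ge\psi(w)$. This gives the bound on $\Gamma_i$.

Finally, let $q\ge2$ and $\Lambda>0$, and let $g$ be the $p$-component of some $f\in\partial\psi(y)$. Then $g^\top(p-rv)\ge\psi(y)$, so $\|g\|\ge(\Lambda/4)^{q-1}/4$ and $g^\top p\ge-r\|g\|$. Hence
$$\max_{w\in S_{i-1}}f^\top(y-w)=g^\top p+\|g\|\ge\|g\|/2\ge(\Lambda/32)^{q-1}.\qquad\square$$

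### 4.2 Masked levels

A *masked level* has parameters $0<r\le\sigma^6/4$ and $0<\kappa\le1$, and an additional variable $\lambda\in[0,2]$. Its solutions will form a truncated cone with apex $(p,\lambda)=(rv,0)$. A mask conceals the apex unless $x$ already points toward $v$. Away from the apex, the cone differs from a known round cone only in directions close to $\pm v$.

Define
$$h(p)\triangleq\sqrt{1-\sigma^2}\,|v^\top p-r|+\sigma\|p-(v^\top p)v\|,\qquad\varphi(p)\triangleq\max\{\|p\|-r,\ h(p)\}.$$
Equivalently, $h(p)$ is the maximum of $e^\top(p-rv)$ over the unit vectors $e=\pm\sqrt{1-\sigma^2}\,v+\sigma e'$ with $e'\perp v$ and $\|e'\|=1$. Each such $e$ is within $2\sigma$ of $v$ or $-v$. Thus $\varphi$ is a maximum of affine functions with slopes of norm one, and
$$\varphi(rv)=0,\qquad\varphi(p)\ge\sigma\|p-rv\|,\qquad\big|\varphi(p)-\|p\|\big|\le r.\tag{9}$$

The mask $\mu$ is given by
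$$\mu_0\triangleq\frac{2r}{\sigma^2},\qquad\ell(x)\triangleq\max\{\|x\|,(1+\sigma^2)v^\top x\},\qquad\mu(x)\triangleq\mu_0-\frac{\ell(x)-\|x\|}{\kappa\mu_0}.$$
We have $\mu\le\mu_0$ everywhere, and
$$\mu(r'v)=0\qquad\text{for}\qquad r'\triangleq4\kappa r^2/\sigma^6\le r.\tag{10}$$

Put
$$d(x,p,\lambda)\triangleq\max\{0,\ \varphi(p)-\lambda,\ \mu(x)-\lambda\},\qquad\chi(p,\lambda)\triangleq(\|p\|-r-\lambda)_+.$$
Let $A(x,p,\lambda)$ consist of the vectors $g=(g_x,g_p,g_\lambda)$ with
$$g_x=\nu g'+(1-\nu)g'',\qquad g_p=\kappa\lambda\alpha_1e,\qquad g_\lambda=-\kappa\big(\lambda(\alpha_1+\alpha_2)+d\big).\tag{11}$$
Here $g'\in\partial\|\cdot\|(x)$, $g''\in\partial\ell(x)$ and $e\in\partial\varphi(p)$. The vector $(\alpha_0,\alpha_1,\alpha_2)$ is any probability vector supported on the maximal entries in the definition of $d$, and $\nu=\lambda\alpha_2/\mu_0$. The function $\mu$ is not convex, so the monotonicity of $A$ needs proof.

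**Lemma 7.** *For $y,\tilde y\in Y$ and $g\in A(y)$, with tildes denoting values at $\tilde y$,*
$$g^\top(y-\tilde y)\ge\ell-\tilde\ell+\kappa(d\tilde\lambda-\tilde d\lambda).\tag{12}$$
*Hence $A$ is monotone on $Y$. Moreover, $\|g_x\|\le2$, $g_\lambda\le0$ and $\|g\|\le4$.*

*Proof.* If $\alpha_2>0$, then $\lambda\le\mu(x)\le\mu_0$. Thus $\nu\in[0,1]$ always, and convexity gives
$$g_x^\top(x-\tilde x)\ge\nu(\|x\|-\|\tilde x\|)+(1-\nu)(\ell-\tilde\ell)=\ell-\tilde\ell+\kappa\lambda\alpha_2(\mu-\tilde\mu).$$
Also $g_p^\top(p-\tilde p)\ge\kappa\lambda\alpha_1(\varphi-\tilde\varphi)$. By the choice of the weights,
$$\alpha_1(\varphi-\lambda)+\alpha_2(\mu-\lambda)=d,\qquad\alpha_1(\tilde\varphi-\tilde\lambda)+\alpha_2(\tilde\mu-\tilde\lambda)\le\tilde d.$$
Adding the three components yields
$$g^\top(y-\tilde y)\ge\ell-\tilde\ell+\kappa\lambda(d-\tilde d)-\kappa d(\lambda-\tilde\lambda),$$
which is (12). Its right side changes sign when $y$ and $\tilde y$ are exchanged, so $A$ is monotone. Each of the three components in (11) has norm at most $2$; for the last one, note that $\lambda+d\le\max\{\lambda,\varphi,\mu_0\}\le2$. □

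Let $u$ collect the earlier blocks, including $x$. Suppose that $S_{i-1}=\{u\in U\}$, with $(p,\lambda)$ free and $\operatorname{diam}U\le3$. Suppose also that there are a point $u^*\in U$, whose $x$-block is $x^*=r'v$, and a function $\pi$ such that
$$\pi\text{ is a $(2/\sigma)$-Lipschitz sublinear function of }u-u^*,\qquad\|u-u^*\|\le\pi(u)\quad\forall u\in U.\tag{13}$$
The mapping $A+\partial\chi+4\partial\pi$ is monotone on $Y$ and bounded by $6+8/\sigma$. The mapping $F_i$ of the masked level is any maximal monotone extension of it with the same bound (Lemma 15(a)).

**Lemma 8.** *We have $S_i=\{y\in Y:u=u^*,\ \lambda\ge\varphi(p)\}$. For $y\in S_{i-1}$:*

*(a) $\operatorname{dist}(y,S_i)\le\Gamma_i(y)+2r$;*

*(b) if $q\ge1$ and $\kappa\ge r^{q-1}$, then $\operatorname{dist}(y,S_i)\le7\,\Gamma_i(y)^{1/q}$.*

*Proof.* Call the claimed solution set $S$. At a point of $S$ we have $d=\chi=0$, by (9) and (10). So $0\in\partial\chi$, and $\alpha_0=1$ gives $(g'',0,0)\in A$. The convex function $u\mapsto g''^\top(x-x^*)+4\pi(u)$ is nonnegative on $U$ and vanishes at $u^*$. Its optimality condition shows that the point lies in $S_i$. Thus $S\subseteq S_i$.

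Let $y=(u,p,\lambda)\in S_{i-1}$ and $\Lambda=(\varphi(p)-\lambda)_+$. We claim that
$$\Gamma_i(y)\ge2\pi(u)+\max\{\kappa\Lambda/2,\ \Lambda-2r\}.\tag{14}$$
We use test points $w=(u^*,p_w,\lambda_w)$. By sublinearity, some element of $\partial\pi(u^*)$ has inner product $\pi(u)$ with $u-u^*$. With this choice, the $u$-component contributes at least $4\pi(u)-2\|x-x^*\|\ge2\pi(u)$ to $f^\top(y-w)$. It remains to bound the contribution of the $(p,\lambda)$-component.

- If $\Lambda=0$, take $(p_w,\lambda_w)=(p,\lambda)$. The contribution is zero.

- If $\Lambda>0$, let $e$ be the unit slope of an affine piece of $\varphi$ that is active at $p$. Put $t=1-\|p\|$, $p_w=p+te$ and $\lambda_w=\varphi(p)+t$. Then $\|p_w\|\le1$, and $\lambda_w\in[1-r,1+r]$ by (9). Since $\varphi$ is $1$-Lipschitz, the same piece is active at $p_w$, and $\varphi(p_w)=\lambda_w$. Hence $d=\chi=0$ at $w$. Choosing $\alpha_1=1$ and $0\in\partial\chi$, the contribution is
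$$\kappa\lambda_w\big(e^\top(p-p_w)-\lambda+\lambda_w\big)=\kappa\lambda_w\Lambda\ge\kappa\Lambda/2.$$

- If $\Lambda>2r$, we may also take $p_w=p$ and $\lambda_w=\|p\|-r$. By (9), $\lambda_w-\lambda\ge\Lambda-2r>0$. Choose $(p/\|p\|,-1)\in\partial\chi$. Since $g_\lambda\le0$, the contribution is at least $\Lambda-2r$.

This proves (14). In particular $\Gamma_i>0$ on $S_{i-1}\setminus S$, so $S_i=S$.

We have $\operatorname{dist}(y,S)\le\|u-u^*\|+\Lambda$, so (a) follows from (13) and (14). For (b), separating the cases $\Lambda\le4r$ and $\Lambda>4r$ in (14) gives $\Gamma_i(y)\ge(\Lambda/4)^q$. Moreover, $\|u-u^*\|\le\min\{3,\Gamma_i(y)\}\le3\Gamma_i(y)^{1/q}$. □

Let $A^\circ$ be defined by (11) with $\varphi$, $\ell$ and $\mu$ replaced by $\|\cdot\|-r$, $\|\cdot\|$ and $\mu_0$. This mapping does not depend on $v$.

**Lemma 9.** *If none of $x$, $p$, $-p$ belongs to $C(v)$, then $A^\circ(x,p,\lambda)\subseteq A(x,p,\lambda)$.*

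*Proof.* If $\ell(x)>\|x\|$, then $v^\top x>(1-\sigma^2)\|x\|$, which puts $x$ in $C(v)$. Therefore $\ell(x)=\|x\|$ and $\mu(x)=\mu_0$. Since $\ell\ge\|\cdot\|$, we also have $\partial\|\cdot\|(x)\subseteq\partial\ell(x)$.

Suppose that $h(p)>\max\{\|p\|-r,\mu_0\}$, and let $e$ attain the maximum defining $h(p)$. Then $\|p\|\ge\mu_0-r\ge r/\sigma^2$ and $e^\top p\ge\|p\|-2r$. Hence
$$\big\|p/\|p\|-e\big\|^2\le4r/\|p\|\le4\sigma^2.$$
As $e$ is within $2\sigma$ of $\pm v$, this puts $p$ or $-p$ in $C(v)$, a contradiction.

So $h(p)\le\max\{\|p\|-r,\mu_0\}$, and the replacement does not change $d$. If $\alpha_1>0$ is allowed in $A^\circ$, then $\|p\|-r\ge\mu_0$. In that case $\varphi(p)=\|p\|-r$ and $p/\|p\|\in\partial\varphi(p)$. Every element of $A^\circ$ is thus of the form (11). □

### 4.3 The hierarchy

Put $B_0\triangleq10/\sigma$ and $C_0\triangleq1+B_0+B_0^2$.

**Proposition 10.** *Let $E\in\{\Delta,\Gamma\}$ and $0<\delta\le\sigma^8C_0^{-2L}/8$. There is a number $r_0\asymp\delta^b$ with the following property. For each $s\in\{0,1\}^m$ there is a hierarchy of dimension at most $L(k+1)$ that satisfies Assumption 1 with $B=\beta=B_0$ and $D=3\sqrt L$, and such that:*

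*(a) $s$ can be recovered in polynomial time from any $\delta$-solution;*

*(b) with $\theta\triangleq r_0v$, every $\theta'$ in the unit ball determines $8\|\theta'-\theta\|$-accurate data. Given $\theta'$, these data can be evaluated to any precision in polynomial time, using at most $2L$ calls to a verifier and no other information on $s$.*

*Proof.* **Construction.** Let $r_{L-1}$ be a power of two in $[C_0^L\delta/\sigma,\,2C_0^L\delta/\sigma]$, and put $q_{L-1}=1$. Level $i\le L-1$ has parameters $(r_i,\kappa_i)$, input $x=p_{i-1}$ and output $p=p_i$. Here $\kappa_i$ is the least power of two that is at least $r_i^{q_i-1}$. Going downward, set
$$r_{i-1}=\kappa_ir_i\ \text{ for a plain level},\qquad r_{i-1}=4\kappa_ir_i^2/\sigma^6\ \text{ for a masked level}.$$
The bound on $\delta$ gives $r_0\le\dots\le r_{L-1}\le\sigma^7C_0^{-L}/4$.

If $E=\Gamma$ or $L=2$, all levels $i\le L-1$ are masked. For level $1$, the block $p_0$ ranges over the unit ball, and $\pi=\|p_0-\theta\|$. For level $i\ge2$, take $\pi=2\lambda_{i-1}/\sigma$, and let $u^*$ be the point of $U$ with $(p_{i-1},\lambda_{i-1})=(r_{i-1}v,0)$. Condition (13) follows inductively from Lemma 8 and (9).

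If $E=\Delta$ and $L\ge3$, the levels $i\le L-2$ are plain, and $p_0$ stands for the constant $\theta$. Level $L-1$ is masked. Its set $U$ is a singleton by Lemma 6, and we take $\pi=0$.

In both cases, $F_L$ is the gradient of $\lambda_{L-1}$. Lemmas 6 and 8 give Assumption 1, and the recursion gives $r_0\asymp\delta^b$. By (9), $S_L$ is a single point, at which $p_{L-1}=r_{L-1}v$ and $\lambda_{L-1}=0$. On $S_{L-1}$ we have $\operatorname{dist}(y,S_L)\le2\lambda_{L-1}/\sigma=2\Gamma_L(y)/\sigma$.

**Proof of (a).** At every level,
$$\operatorname{dist}(y,S_i)\le B_0\Gamma_i(y)+4r_{L-2}\qquad\forall y\in S_{i-1}.$$
For $i\le L-2$ this follows from Lemma 6 or Lemma 8(a). For $i=L-1$ it follows from Lemma 8(b) with $q=1$, and for $i=L$ it was just shown.

Let $z$ be a $\delta$-solution and $d_i=\operatorname{dist}(z,S_i)$. Projecting $z$ onto $S_{i-1}$ gives
$$d_i\le d_{i-1}+B_0(\delta+B_0d_{i-1})+4r_{L-2}.$$
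Since $r_{L-2}=4r_{L-1}^2/\sigma^6$, we obtain
$$d_L\le C_0^L(\delta+r_{L-2})\le2\sigma r_{L-1}.$$
The block $p_{L-1}$ of $z$ thus satisfies $\|p_{L-1}/r_{L-1}-v\|\le2\sigma$. It therefore lies in $C(v)$, and decoding it yields $s$.

**Proof of (b).** Replace $\theta$ by $\theta'$ in level $1$. The only remaining dependence on $s$ is through the mappings $A$. Given $y$, decode $\pm p_j$ for every block $j$, and submit the resulting strings to the verifier. If one is accepted, then $v$ is known and we select an element of (11). Otherwise no $\pm p_j$ lies in $C(v)$, and we select an element of $A^\circ$, which is valid by Lemma 9. At rational points, each comparison involves a bounded number of square roots of rationals and can be decided exactly in polynomial time.

For the accuracy, apply Lemma 14(a). A plain level has $\Psi(y,\tilde y)=\psi-\tilde\psi$. By (12), a masked level has
$$\Psi(y,\tilde y)=(\ell+\chi+4\pi)(y)-(\ell+\chi+4\pi)(\tilde y)+\kappa(d\tilde\lambda-\tilde d\lambda).\tag{15}$$
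Replacing $\theta$ by $\theta'$ changes $\Psi$ by at most $8\|\theta'-\theta\|$ at level $1$, and leaves the other levels exact. □

## 5 Complexity Results

Throughout this section, $B,\beta\ge B_0$ and $D\ge3\sqrt L$. These restrictions are needed only for the lower bounds.

**Theorem 11.** *Fix $L\ge2$ and the parameters of Assumption 1. There are constants $c,C>0$, independent of $n$, such that the following hold for all sufficiently small $\delta$.*

*(a) If $\varepsilon\le c\delta^a$, a $\delta$-solution can be computed from finitely many evaluations of any $\varepsilon$-accurate data.*

*(b) If $\varepsilon\ge C\delta^a$, there are two hierarchies with common $\varepsilon$-accurate data and no common $\delta$-solution.*

*(c) If $\varepsilon\le c\delta^b$, Algorithm 1 finds a $\delta$-solution in $\mathcal O(\delta^{-2b})$ iterations. For explicit data, one can be found in time polynomial in the input size and $\log(1/\delta)$.*

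*(d) If $\varepsilon\ge C\delta^b$, every randomized algorithm that finds a $\delta$-solution by evaluating the data needs $2^{\Omega(n)}$ evaluations in the worst case. For explicit data, no randomized polynomial-time algorithm exists unless $\mathrm{NP}=\mathrm{RP}$, even with $\delta$ and $\varepsilon$ fixed.*

*Proof.* Part (a) is Theorem 5. Part (c) follows from Theorem 4. For explicit data, obtain (7) by applying Lemma 15(d), with tolerance $\tau_1/4$, to $\tilde H_1$ rounded to within $\tau_1/(4D)$.

(b) Let $v=\pm1$. For $L=2$, take $Y=[-1,1]$, $F_1=\partial|\cdot-\theta|$ and $F_2=0$, where $\theta=r_0v$ and $r_0=2\delta$. Then $\Gamma_1(z)=|z-\theta|$.

For $L\ge3$, take $Y=[-1,1]^{L-2}$ and chain $L-2$ plain levels as in Proposition 10, now with $k=1$ and exponents $q=a_i$. Let $r_{L-2}$ be a power of two in $(\delta,2\delta]$. The input of level $1$ is $\theta=r_0v$, with $r_0\asymp\delta^a$. Lemma 6 gives (1) for each of the three types and shows that $S_{L-2}$ is a single point. Let $F_{L-1}$ and $F_L$ be the gradients of $p_{L-2}$ and $-p_{L-2}$. The last two inequalities of (2) then say that $|p_{L-2}-r_{L-2}v|\le\delta$.

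In both constructions, the two signs of $v$ have no common $\delta$-solution. Replacing $\theta$ by $0$ gives data that are $2r_0$-accurate for both, by Lemma 14(a).

(d) The case $E=\Theta$ follows from the case $E=\Gamma$, since $\Gamma_i\le\Theta_i$ and $b$ is the same. For the other two types, use Proposition 10 with $\theta'=0$. After rounding (Lemma 14(b)), the data are $9r_0$-accurate, and $9r_0\le C\delta^b$.

An algorithm making $K$ evaluations can be simulated with $2LK$ calls to the verifier, and a correct output reveals $s$. For uniformly random $s$, it therefore succeeds with probability at most $(2LK+1)2^{-m}$. We may take $m=\Omega(n)$, adding a ball of unused variables if necessary. This proves the first claim.

For the second claim, take a Boolean formula with exactly one satisfying assignment $s$. The formula is itself a verifier, so the circuits for the data can be built from it in polynomial time. A $\delta$-solution yields $s$, and Lemma 15(c) applies. □

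The error in these instances is simply an error in one parameter, so it also arises from ordinary sampling. Consider the following *estimation model*. The hierarchy satisfies Assumption 1 and depends on an unknown vector $\theta$ in a Euclidean unit ball. The algorithm is given circuits that turn any $\theta'$ in that ball into explicit data of accuracy $B\|\theta'-\theta\|+\delta^{2b}$, where the last term only allows for rounding. It also receives $N$ independent, identically distributed observations in the ball, with mean $\theta$.

**Corollary 12.** *In the estimation model, for fixed $L\ge2$ and $\delta\to0$:*

*(a) without limits on computation, the worst-case number of observations needed for a $\delta$-solution is $N\asymp\delta^{-2a}$;*

*(b) $N=\mathcal O(\delta^{-2b})$ observations suffice for an algorithm running in time polynomial in the circuit size and $1/\delta$;*

*(c) unless $\mathrm{NP}=\mathrm{RP}$, no such polynomial-time algorithm succeeds with $N=\mathcal O(\delta^{-2b+\gamma})$, for any fixed $\gamma>0$.*

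*Proof.* The sample mean $\theta'$ satisfies $\mathbb E\|\theta'-\theta\|^2\le1/N$. Markov's inequality and Theorem 11(a),(c) give the upper bounds.

For the lower bound in (a), use the pair of hierarchies from Theorem 11(b), with observations in $\{\pm1\}$. They have the same circuits. A successful algorithm thus distinguishes coins of means $\pm r_0$, which requires $\Omega(r_0^{-2})$ observations.

For (c), use Proposition 10 with a uniquely satisfiable formula as the verifier. Let each observation have independent coordinates in $\{\pm k^{-1/2}\}$, with mean vector $\theta=r_0v$. Each coordinate has Kullback–Leibler divergence at most $r_0^2$ from a fair sign. The divergence of the whole sample from fair signs is therefore at most
$$Nkr_0^2=\mathcal O(k\delta^\gamma).$$
Take $\delta=k^{-j}$ for a fixed integer $j\ge2/\gamma$. By Pinsker's inequality, for large $m$ the algorithm still succeeds with probability at least $1/2$ when it is fed fair signs. These can be generated without knowing $s$. We thus find $s$ in randomized polynomial time, and Lemma 15(c) applies. □

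For $L=3$ and a Minty error bound of order $\mathcal M$, the two exponents are
$$2a=\frac2{\mathcal M},\qquad 2b=\frac{4(1+\mathcal M)}{\mathcal M}.$$
Thus the exponent obtained in [15] as an iteration bound is, unless $\mathrm{NP}=\mathrm{RP}$, the exact sample exponent of polynomial-time methods under the Minty error bound. Under the error bound of [15] itself, the two exponents are $2/\mathcal M$ and $4/\mathcal M$.

## 6 On error bounds and hierarchies of unbounded depth

We now remove the error in the data and let $L$ grow. We use the standard notion of polynomial-time computability for real data [13]. The input consists of $n$ and $L$ in unary, $\delta$ in binary, the product set $Y$, and a program. Given an integer $t$, the program prints explicit $2^{-t}$-accurate data. Its running time is bounded by a fixed, sufficiently large polynomial in $t$ and the input length.

**Theorem 13.** *Fix $B,\beta\ge B_0$. Consider inputs as above that satisfy Assumption 1 with $D=2\sqrt n$, and for which (1) holds with $q_i=1$ at all $L$ levels. The problem of finding a $\delta$-solution is:*

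*(a) solvable in polynomial time if $E=\Delta$;*

*(b) solvable in polynomial space, and NP-hard under randomized reductions, if $E=\Gamma$;*

*(c) solvable in exponential time, and EXP-hard, if $E=\Theta$.*

*Proof.* **Upper bounds.** If $E=\Delta$, then $b_i=1$ in (6), so $\log(1/\tau_1)=\mathcal O(L\log(2n)+\log(1/\delta))$. If $E=\Theta$, then $b_i=2$, and $\log(1/\tau_1)$ is at most exponential in the input length. In both cases, request $(\tau_1/4)$-accurate data and apply Theorem 4 with Lemma 15(d).

If $E=\Gamma$, continue the recursion in the proof of Theorem 5 up to level $L$, with a grid as $Z_0$. Since all $a_i=1$, a polynomial value of $\log(1/\varepsilon)$ makes every point of the nonempty set $Z_L$ a $\delta$-solution. Membership in $Z_i$ is decided by enumerating the grid and recursively testing membership in $Z_{i-1}$. This takes polynomial space.

**Lower bounds.** We combine repeated squaring, a familiar source of ill-behavior in bilevel problems [2], with the padding technique of [13].

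For (b), take a uniquely satisfiable formula with $m\ge2$ variables. Use the Minty hierarchy of Proposition 10 with $L=m$, all $q_i=1$, and $\delta=\sigma^8C_0^{-2L}/8$. This $\delta$ has $\mathcal O(m)$ bits, and the proof of that proposition gives linear Minty error bounds at all $L$ levels. The number $4r_i/\sigma^6$ is at most $1/4$ for $i=L-1$ and is squared at each step down. Hence $r_0\le\sigma^62^{-2^m}/4$.

For (c), fix an EXP-complete language decidable in time $2^{\mathcal O(m)}$ on words of length $m$. Given a word, let $v=1$ if it belongs to the language and $v=-1$ otherwise. Use the hierarchy of Theorem 11(b) with
$$L=m+4,\qquad\delta=1/4,\qquad r_{L-2}=1/2,\qquad\kappa_i=r_i.$$
Then $r_0=2^{-2^{m+2}}$. Lemma 6 with $q=2$ gives linear Stampacchia error bounds at the first $L-2$ levels, and they hold trivially at the last two. The sign of $p_{L-2}$ at any $\delta$-solution is $v$.

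It remains to write the programs without knowing $v$. If $t\ge2^m$, the program computes $v$ by brute force and uses the true parameters, which have $2^{\mathcal O(m)}$ bits. This takes time polynomial in $t$ and the input length.

If $t<2^m$, the program replaces $\theta$ by $0$, at a cost of at most $8r_0\le2^{-t}/3$ in accuracy. It also replaces each $r_i$, $i\ge1$, by $\max\{r_i,\bar r\}$, where $\bar r=c_02^{-t}$ and $c_0$ is a small fixed power of two. In case (c), it changes $\kappa_i=r_i$ accordingly. All parameters now have $\mathcal O(t)$ bits.

This second replacement changes the functions $\Psi$ by $\mathcal O(\bar r)$. For plain levels this is immediate. For masked levels it follows from (15), because $d$ and $\chi$ both lie within $2r/\sigma^2$ of $(\|p\|-\lambda)_+$. Lemmas 7 and 9 remain valid for the modified parameters, so the data can be evaluated as in Proposition 10(b). By Lemma 14, they are $2^{-t}$-accurate after rounding, provided $c_0$ is small enough.

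This proves (c). Together with Lemma 15(c), it also proves (b). □

Theorem 13 gives a computational meaning to the comparison of error bounds in [15, Section 5]. Among the three linear conditions, and assuming $\mathrm{NP}\ne\mathrm{RP}$, only the one introduced there makes hierarchies of arbitrary depth tractable. We do not determine where the Minty case lies between NP and PSPACE.

## A Technical Results

**Lemma 14.** *Let $F$ be monotone and bounded by $B$ on $Y$, and let $f(\cdot)$ be a selection of $F$ on $Y$.*

*(a) Let $\Psi(y,w)=-\Psi(w,y)$. Suppose that, for all $y,w\in Y$,*
$$f(y)^\top(y-w)\ge\Psi(y,w),\qquad\tilde F(y)^\top(y-w)\ge\Psi(y,w)-\varepsilon.$$
*Then $\tilde F$ satisfies (3).*

*(b) Let $\tilde F$ be bounded by $B$ and satisfy (3). Moving its argument within $Y$ by at most $t$, and its value by at most $t'$, increases $\varepsilon$ by at most $2Bt+Dt'$.*

*Proof.* (a) Adding the two hypotheses gives $(\tilde F(y)-f(w))^\top(y-w)\ge-\varepsilon$. Now let $g\in F(w)$ be arbitrary, and put $w_t=w+t(y-w)$ for $0<t<1$. By monotonicity,
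$$g^\top(y-w)\le\frac{f(w_t)^\top(y-w_t)}{1-t}\le\tilde F(y)^\top(y-w)+\frac{\varepsilon}{1-t}.$$
Let $t\downarrow0$. Part (b) follows from the Cauchy–Schwarz inequality. □

**Lemma 15.** *The following results are known.*

*(a) [1, 9] A monotone mapping on $\mathbb R^n$ with range in a closed ball has an everywhere defined maximal monotone extension with range in the same ball.*

*(b) [22] There is a power of two $\sigma\le1/4$ with the following property. Strings of length $m$ have a polynomial-time encoding in $\{\pm1\}^k$, where $k=\mathcal O(m)$ is a perfect square with $k\ge4$, and a polynomial-time decoder corrects any $16\sigma^2k$ errors.*

*(c) [23] Satisfiability has a randomized polynomial-time reduction to finding the satisfying assignment of a formula promised to have exactly one. In particular, a randomized polynomial-time algorithm for the latter problem, with constant success probability, implies $\mathrm{NP}=\mathrm{RP}$.*

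*(d) [17, 24] Let $Y$ be a product of unit balls and intervals $[0,2]$, and let $g:Y\to\mathbb R^n$ be polynomial-time evaluable and bounded by $B$. In time polynomial in the input size and $\log(B/\tau)$, one can compute points $y_j\in Y$ and convex weights $\alpha_j$ such that $\sum_j\alpha_jg(y_j)^\top(y_j-w)\le\tau$ for all $w\in Y$.*

In (b), the length is made a perfect square by padding. Let $v$ be the normalized codeword and let $x\in C(v)$. Each coordinate in which $x$ does not have the sign of $v$ contributes at least $1/k$ to $\|x/\|x\|-v\|^2\le16\sigma^2$. Decoding the signs of $x$ therefore recovers the string, as used in Section 4.
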